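\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\one{{\mathbf 1}}
\def\cA{{\mathcal A}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cU{{\mathcal U}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}

\title{Universality of Normalized Attention from a Zero-Sum Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention-based operator learning predicts an output function by averaging features of the input against probability weights that vary with the query location. Kissas \textit{et al.} proved that such averages approximate every continuous operator uniformly on a compact set. We give a proof of their theorem that consists of one finite cover and one identity. We cover the set of outputs by small balls whose centers sum to zero. A single affine map turns these centers into attention weights, and an attention average inverts that map exactly. The argument needs no approximation lemma, no equicontinuity, and no subdivision of the query domain. The weights are continuous and strictly positive, so they are the softmax of a continuous score, and the features can be made continuous as well.
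\end{abstract}

\section{Introduction}

Many tasks in computational science ask for a map between spaces of functions, such as the map from the coefficients of a differential equation to its solution. A standard way to learn such an operator is to write its output as a finite sum of products, with one factor depending on the input function and the other on the query location. Chen and Chen \cite{chen} showed that neural networks of this form are universal, and Lu \textit{et al.} \cite{lu} developed them into the DeepONet. Extensions to more general spaces were given by G\"odeke and Fernsel \cite{godeke} and by Ismailov \cite{ismailov}.

The attention mechanism \cite{bahdanau} adds a constraint: the factors that depend on the query must form a probability distribution. Kissas \textit{et al.} \cite{kissas} built their method LOCA (Learning Operators with Coupled Attention) on this mechanism. Their main theorem states that the constraint costs no approximation power. They prove it by approximating the outputs in a finite-dimensional subspace and then rebuilding a spanning set from rescaled positive and negative parts.

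A shorter proof, and the simplest that we know from earlier work, comes from localization. One shows that the outputs are equicontinuous and then averages their values at nearby query points with a partition of unity. This is a classical way to approximate continuous functions, see Michael and Pe{\l}czy\'nski \cite{michael}. Softmax versions of it underlie recent approximation results for attention \cite{liu,shi}, including those of Yan \textit{et al.} \cite{yan} for operators.

In this paper we observe that the weights do not have to be localized or split by sign. Finitely many output functions, shifted and rescaled, already serve as weights. The shift is borrowed from automata theory, where Turakainen \cite{turakainen} made real matrices stochastic by bordering them to have zero row and column sums, adding a large constant, and normalizing. Our contributions are the following.
\begin{itemize}
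\item \textbf{A Simpler Proof:} We derive the theorem of \cite{kissas}, under its original hypotheses, from the definition of compactness and one line of algebra.
\item \textbf{Compatibility with the Architecture:} The weights are exact softmax outputs, and the same weights work with continuous features. The guarantee then passes directly to kernel-coupled scores.
\item \textbf{Exact Cost of Normalization:} The same identity rewrites any unnormalized model with $m$ terms as an attention model with $m+1$ terms. This count is optimal, while the construction of \cite{kissas} uses $2m+1$.
\end{itemize}

Section \ref{sec:problem} fixes the setting and Section \ref{sec:construction} explains the idea. Section \ref{sec:guarantees} states the results. Section \ref{sec:connections} compares the argument with earlier ones, and Section \ref{sec:discussion} discusses its limits. The whole proof of the main theorem is Appendix \ref{app:main}, which depends on no other statement in the paper.

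\section{Problem Formulation}\label{sec:problem}

Let $\cX\subset\R^{d_x}$ and $\cY\subset\R^{d_y}$ be compact. Input functions belong to $C(\cX,\R^{d_u})$ and output functions to $C(\cY,\R^{d_s})$. Vectors carry the Euclidean norm $\|\cdot\|$, and functions carry the supremum norm $\|\cdot\|_\infty$. All domains are taken to be nonempty.

An \emph{attention model} with $n$ terms consists of \emph{features} $v_j(u)=(v_{j,1}(u),\ldots,v_{j,d_s}(u))\in\R^{d_s}$ and \emph{weights} $\varphi_j(y)\in\R^{d_s}$, for $j\in[n]$, subject to
\begin{equation}\label{eq:normalization}
\varphi_j(y)\in[0,1]^{d_s},\qquad \sum_{j=1}^n\varphi_j(y)=\one\qquad\text{for all }y\in\cY,
\end{equation}
where $\one=(1,\ldots,1)\in\R^{d_s}$. Writing $\odot$ for the coordinate-wise product, its prediction for the input $u$ at the query $y$ is
\begin{equation*}
\E_{\varphi(y)}[v(u)]:=\sum_{j=1}^n\varphi_j(y)\odot v_j(u).
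\end{equation*}

\begin{problem}\label{prob}
Given a continuous operator $\cG$ on a compact set $\cU$ of input functions, find an attention model whose prediction is close to $\cG(u)(y)$ uniformly over $u\in\cU$ and $y\in\cY$.
\end{problem}

\section{Proposed Construction: Attention Weights from a Zero-Sum Net}\label{sec:construction}

A \emph{$\delta$-net} for $\cG(\cU)$ is a finite list $s_1,\ldots,s_n\in C(\cY,\R^{d_s})$ such that every $\cG(u)$ is at distance less than $\delta$ from some $s_j$. The members of the list need not lie in $\cG(\cU)$. To solve Problem \ref{prob}, it is enough to reproduce each member of a net exactly with one common family of weights.

\subsection{The Attention Weights}

A net remains a net when a function is appended to it, so we are free to make its members sum to zero. They can then be used as perturbations of the uniform distribution,
\[
\varphi_j=\frac1n\Big(\one+\frac{s_j}{M}\Big).
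\]
The zero sum keeps the total mass equal to one, and a large constant $M$ keeps each weight positive.

\subsection{The Input Features}

Solving for $s_i$ gives $s_i=M(n\varphi_i-\one)$. Since $\one$ is the sum of the weights, this is a linear combination of the weights. Its coefficients are the features that we assign to an input whose output is near $s_i$. Thus the normalization itself supplies the constant needed to undo the shift.

\section{Theoretical Guarantees of Universality}\label{sec:guarantees}

We begin with the main result. It is Theorem 4.1 of Kissas \textit{et al.} \cite{kissas}, to which we have added the last sentence.

\begin{theorem}[Universality of Normalized Attention]\label{thm:main}
Let $\cX$, $\cY$ and $\cU\subset C(\cX,\R^{d_u})$ be compact, let $\cG:\cU\to C(\cY,\R^{d_s})$ be continuous, and let $\epsilon>0$. For some $n$, there are functionals $v_{j,k}:\cU\to\R$ and weights $\varphi_j:\cY\to\R^{d_s}$ obeying \eqref{eq:normalization}, where $j\in[n]$ and $k\in[d_s]$, for which
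\[
\sup_{u\in\cU}\,\sup_{y\in\cY}\,\big\|\cG(u)(y)-\E_{\varphi(y)}[v(u)]\big\|^2<\epsilon .
\]
The weights can be chosen continuous, with strictly positive coordinates.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The theorem places no regularity condition on the functionals. If they are to be approximated in turn by an encoder and a neural network, one wants them to be continuous. For this it suffices to blend the nearby members of the net, as in the Schauder projection \cite{schauder}.

\begin{proposition}[Continuous Features Suffice]\label{prop:continuous}
In Theorem \ref{thm:main}, the functionals $v_{j,k}$ can also be chosen continuous, with no change to the weights constructed in its proof.
\end{proposition}
\begin{proof}
See Appendix \ref{app:continuous}.
\end{proof}

Next we turn to the weights used in LOCA, which are obtained by integrating a score function against a kernel and applying the softmax $\sigma(h)_{j,k}=e^{h_{j,k}}/\sum_i e^{h_{i,k}}$. Strict positivity makes this step short, because it provides the continuous target score $\log\varphi$.

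\begin{proposition}[Kernel-Coupled Scores Suffice]\label{prop:kernel}
Let $\mu$ be a finite Borel measure on $\cY$ that is positive on every nonempty relatively open set. Let $\kappa:\cY\times\cY\to\R$ be continuous and universal, meaning that the functions $\kappa(\cdot,z)$, $z\in\cY$, span a dense subspace of $C(\cY,\R)$. For each $n$, let $\cA_n$ be dense in $C(\cY,\R^{n\times d_s})$. Then Theorem \ref{thm:main} holds with continuous features and with weights of the form
\[
\varphi(y)=\sigma\Big(\int_\cY\kappa(y,z)g(z)\,d\mu(z)\Big),\qquad g\in\cA_n .
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:kernel}.
\end{proof}

For example, $\mu$ may be Lebesgue measure when $\cY$ is the closure of a bounded open set. Some condition on $\mu$ is necessary, since Lebesgue measure on a set of volume zero would make every score vanish.

Finally, the construction applies to any finite list of functions, and so it measures the exact price of the normalization.

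\begin{proposition}[One Extra Term Suffices]\label{prop:width}
Let $\cF(u)(y)=\sum_{j=1}^m s_j(y)\odot c_j(u)$ with $s_j\in C(\cY,\R^{d_s})$ and $c_j:\cU\to\R^{d_s}$. Then $\cF$ is equal to an attention model with $m+1$ terms, whose weights are continuous and strictly positive and whose features are linear in $c_1,\ldots,c_m$. For every $m\ge1$, there is such an $\cF$ that is not equal to any attention model with fewer terms.
\end{proposition}
\begin{proof}
See Appendix \ref{app:width}.
\end{proof}

\section{Connections to Existing Universality Proofs}\label{sec:connections}

We now identify what the proof shares with earlier arguments and which of their steps it removes.

\subsection{Positive and Negative Parts}

The closest argument is the original one \cite[Appendix B]{kissas}, which also converts signed functions into weights while preserving their span. It starts from a lemma on finite-dimensional approximation of compact sets. It then splits each spanning function into positive and negative parts, rescales each part by its own norm, adds a slack weight, and separates the output coordinates. The features are obtained implicitly from inclusions between spans.

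Our appended member of the net plays the role of their slack weight. One affine map replaces all the other steps, and its inverse gives the features explicitly. The resulting weights also differ in a useful way. Of a positive and a negative part, at least one vanishes at each point, so weights built from these parts are never exactly the output of a softmax.

\subsection{Partitions of Unity on the Query Domain}

Applied to Theorem \ref{thm:main}, localization takes four steps.
\begin{enumerate}
\item Prove that there is $r>0$ with $\|\cG(u)(y)-\cG(u)(y')\|<\delta$ for all $u\in\cU$ whenever $\|y-y'\|<r$.
\item Cover $\cY$ by balls of radius $r$ with centers $y_1,\ldots,y_n\in\cY$.
\item Construct a partition of unity subordinate to this cover.
\item Take $v_j(u)=\cG(u)(y_j)$ and bound the error by convexity.
\end{enumerate}
Step 1 is one direction of the Arzel\`a--Ascoli theorem. Its usual proof chooses a net for $\cG(\cU)$, applies uniform continuity to each member, and combines three error terms. Alternatively, one proves that $(u,y)\mapsto\cG(u)(y)$ is jointly continuous and applies the Heine--Cantor theorem on $\cU\times\cY$. Using indicator functions shortens Steps 3 and 4, but it leaves Steps 1 and 2 in place and in general makes the predictions discontinuous in $y$.

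Our proof keeps only the opening move of Step 1, the choice of a net. After that point it makes no further approximation. A convexity estimate appears only in the supplementary Proposition \ref{prop:continuous}, which still needs neither equicontinuity nor a cover of $\cY$.

\subsection{Proofs Based on Density Theorems}

Nguyen \textit{et al.} \cite{nguyen} obtain the universality of softmax mixtures on compact Euclidean domains from the Stone--Weierstrass theorem. For unnormalized operator networks, Ismailov \cite{ismailov} covers $\cG(\cU)$ by finitely many balls, as we do, and combines a partition of unity on this cover with the density of ridge functions. These works prescribe a parametric form for the functions of $y$, which is why they call on a density theorem. Theorem \ref{thm:main} needs none.

\section{Discussion}\label{sec:discussion}

We have shown that the universality of normalized attention reduces to the existence of a finite net. Nets and the zero-sum shift are both old tools. What we add is the observation that together they prove the theorem outright. The error bound uses only that $\cG(\cU)$ is a totally bounded set of bounded functions, and it never compares two query points.

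The construction is not meant to be efficient. The number of terms is one more than the size of a cover of $\cG(\cU)$, which can be far larger than a cover of $\cY$. The features have size up to $nM$ and rely on cancellation, whereas localization gives features no larger than the outputs. For rates under smoothness assumptions, localized constructions such as \cite{yan} remain the better tool. When a short unnormalized expansion of $\cG$ is already available, Proposition \ref{prop:width} turns it into an attention model with the same error and one more term.

\appendix

\section{Nomenclature}

\begin{center}
\begin{tabular}{rl}
\toprule
$[n]$ & The indices $1,\ldots,n$.\\
$\one$, $\odot$ & All-ones vector and coordinate-wise product in $\R^{d_s}$.\\
$\cU$, $\cG$ & Compact set of inputs and target operator.\\
$s_j$, $\delta$ & Members and radius of the net.\\
$M$ & A constant larger than every $\|s_j\|_\infty$.\\
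$\varphi_j(y)$, $v_j(u)$ & Weights and features, with coordinates indexed by $k\in[d_s]$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Fix $0<\delta<\sqrt\epsilon$. Cover the compact set $\cG(\cU)$ by finitely many open balls of radius $\delta$, with centers $s_1,\ldots,s_{n-1}\in C(\cY,\R^{d_s})$, and put $s_n:=-(s_1+\cdots+s_{n-1})$. Take $M>\max_{j\in[n]}\|s_j\|_\infty$ and set
\begin{equation}\label{eq:weights}
\varphi_j:=\frac1n\Big(\one+\frac{s_j}{M}\Big),\qquad j\in[n].
\end{equation}
These functions are continuous, have positive coordinates, and sum to $\one$, so they obey \eqref{eq:normalization}.

Given $u\in\cU$, let $i$ be the first index with $\|\cG(u)-s_i\|_\infty<\delta$. For every $k$, set $v_{i,k}(u):=nM-M$ and $v_{j,k}(u):=-M$ for $j\ne i$. Then, for all $y\in\cY$,
\[
\E_{\varphi(y)}[v(u)]=nM\varphi_i(y)-M\sum_{j=1}^n\varphi_j(y)=nM\varphi_i(y)-M\one=s_i(y).
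\]
The supremum of the squared error is therefore at most $\delta^2<\epsilon$.
\end{proof}

\section{Proof of Proposition \ref{prop:continuous}}\label{app:continuous}

\begin{proof}
Keep $\delta$, $s_j$, $M$ and $\varphi_j$ from Appendix \ref{app:main}, and define
\[
a_j(u):=\frac{\max\{\delta-\|\cG(u)-s_j\|_\infty,\,0\}}{\sum_{i=1}^n\max\{\delta-\|\cG(u)-s_i\|_\infty,\,0\}},
\qquad v_{j,k}(u):=nMa_j(u)-M .
\]
The denominator is positive because the balls cover $\cG(\cU)$, so these functionals are continuous. Since $\sum_j\varphi_j=\one$ and $\sum_j a_j=1$,
\[
\E_{\varphi(y)}[v(u)]=\sum_{j=1}^n a_j(u)\big(nM\varphi_j(y)-M\one\big)=\sum_{j=1}^n a_j(u)s_j(y).
\]
Only centers within $\delta$ of $\cG(u)$ enter this convex combination, so it too is within $\delta$ of $\cG(u)$.
\end{proof}

\section{Proof of Proposition \ref{prop:kernel}}\label{app:kernel}

\begin{proof}
Write $Tg(y)=\int_\cY\kappa(y,z)g(z)\,d\mu(z)$. We first recall why $T$ has dense range, a standard property of universal kernels \cite{micchelli}. For $z\in\cY$ and $r>0$, let $b_r$ be the function $\max\{r-\|\cdot-z\|,0\}$ divided by its $\mu$-integral, which is positive by assumption. As $\kappa$ is uniformly continuous, $Tb_r\to\kappa(\cdot,z)$ uniformly as $r\to0$. The closure of the range of $T$ is thus a closed subspace containing every $\kappa(\cdot,z)$, so it equals $C(\cY,\R)$. Since $T$ is bounded and acts entry by entry on matrix-valued functions, $T(\cA_n)$ is dense in $C(\cY,\R^{n\times d_s})$.

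Take $\varphi$ and $v$ from Appendix \ref{app:continuous}, and note that $|v_{j,k}|\le nM$. The entry-wise logarithm $\log\varphi$ is continuous, and $\sigma(\log\varphi)=\varphi$. Given $\eta>0$, choose $g\in\cA_n$ so that each entry of $Tg-\log\varphi$ is at most $\eta$ in absolute value on $\cY$. Then
\[
e^{-2\eta}\varphi_{j,k}\le\sigma(Tg)_{j,k}\le e^{2\eta}\varphi_{j,k},
\qquad\text{so}\qquad
\sum_{j=1}^n\big|\sigma(Tg)_{j,k}-\varphi_{j,k}\big|\le e^{2\eta}-1 .
\]
With the weights $\sigma(Tg)$ in place of $\varphi$, the uniform error is at most $\delta+\sqrt{d_s}\,nM(e^{2\eta}-1)$. This is less than $\sqrt\epsilon$ for small $\eta$.
\end{proof}

\section{Proof of Proposition \ref{prop:width}}\label{app:width}

\begin{proof}
Put $n:=m+1$, $s_n:=-(s_1+\cdots+s_m)$ and $c_n:=0$. Take $M>\max_j\|s_j\|_\infty$, define the weights by \eqref{eq:weights}, and set $v_j:=nMc_j-M\sum_{i=1}^n c_i$. The weights are again continuous and positive with sum $\one$, and
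\[
\sum_{j=1}^n\varphi_j(y)\odot v_j(u)=\sum_{j=1}^n\big(nM\varphi_j(y)-M\one\big)\odot c_j(u)=\sum_{j=1}^m s_j(y)\odot c_j(u).
\]

For the lower bound, take $\cX=\cY=[0,1]$ and $d_u=d_s=1$. Let $\cU$ be the set of polynomials $\sum_{j=1}^m c_jy^j$ with $c\in[0,1]^m$, and let $\cF(u)=u$. If an attention model equals $\cF$, then the span of its weights contains $y,\ldots,y^m$. By \eqref{eq:normalization} it also contains the constant $1$. These $m+1$ functions are linearly independent, so the model has at least $m+1$ terms.
\end{proof}

\end{document}
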